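\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\yb}{\bar{\mathbf{y}}}
\newcommand{\vb}{\bar{\mathbf{v}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\title{A Short Proof of the Centralized Rate for a Distributed\\ Optimization Algorithm over Time-Varying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the distributed optimization algorithm of Van Scoy and Lessard converges over time-varying networks at the rate of centralized gradient descent. When the error is measured just after the agents communicate, it contracts in a weighted Euclidean norm with no cross terms. The contraction follows in five lines from Young's inequality and a completed square. The assumptions, the number of communication rounds, and the rate are those of the original theorem.
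\end{abstract}

\section{Introduction}

A network of $n$ agents seeks a solution of
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{x\in\real^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the differentiable function $f_i:\real^d\to\real$ is known only to agent $i$, and messages pass only between neighbors.

Linearly convergent methods for this problem include EXTRA by \citet{EXTRA}, DIGing by \citet{DIGing}, and NIDS by \citet{NIDS}. The algorithm of \citet{VSL} communicates a fixed number of times between gradient evaluations. Their main theorem says that it matches the rate of centralized gradient descent, even when the network is directed and changes at every round. Their proof posits a Lyapunov function with cross terms between the two states of the algorithm. Its decrease is certified by a quadratic identity in four vectors, which the reader must expand to verify.

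\medskip\noindent\textbf{Main contributions.} We prove the same theorem with two simplifications.
\begin{itemize}
\item[(1)] We measure the error after communication instead of before it. A weighted sum of two squared errors is then a Lyapunov function, so there is no matrix to guess, test for definiteness, or bound through its condition number.
\item[(2)] We obtain the decrease from a chain of five lines, each of which can be checked on sight. The chain replaces the quadratic identity and shows where the required number of communication rounds comes from.
\end{itemize}

The closest earlier argument is the original one. We keep its error coordinates and its standard splitting of a vector into average and disagreement, and we describe in Section~\ref{sec:main} how the two Lyapunov functions are related. \citet{SVL} analyze the same recursion, with one communication round and a free gain, through a semidefinite program. Two of our ingredients appear in work on other algorithms. Weighted sums of a primal and a dual squared error are common Lyapunov functions; one example is the analysis of ProxSkip by \citet{ProxSkip}. \citet{Xu} bound the stages of an iteration one after another, and our completed square is a scalar case of their Lemma~10. Their analysis assumes strongly convex functions and a fixed undirected graph. Our proof does not rely on any result from these papers.

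Section~\ref{sec:setup} lists the assumptions, and Section~\ref{sec:main} states the algorithm and the theorem. Section~\ref{sec:example} gives an example that clarifies the definition of the number of rounds, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{sec:proof}.

\medskip\noindent\textbf{Notation.} A bold symbol is an $n\times d$ matrix whose $i$th row belongs to agent $i$. For such matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. Vectors carry the Euclidean norm, and $\|\cdot\|_2$ is the spectral norm. We write $J:=\frac1n\one\one^\tp$, where every entry of $\one\in\real^n$ is one.

\section{Problem setup}\label{sec:setup}

Both assumptions below are those of \citet{VSL}.

\subsection{Objective function}

\begin{assumption}\label{as:f}
Problem~\eqref{eq:problem} has a minimizer $x^\star$, and for some stepsize $\alpha>0$ and contraction factor $\rho\in(0,1)$, every agent $i$ and every $x\in\real^d$ satisfy
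\begin{equation}\label{eq:contraction}
\bigl\|x-x^\star-\alpha\bigl(\nabla f_i(x)-\nabla f_i(x^\star)\bigr)\bigr\|\le\rho\,\|x-x^\star\|.
\end{equation}
\end{assumption}

The functions need not be convex. Because $x^\star$ minimizes $f$, we have
\begin{equation}\label{eq:stationary}
\sum_{i=1}^n\nabla f_i(x^\star)=0.
\end{equation}

\subsection{Communication network}

Round $\ell$ of iteration $k$ uses a gossip matrix $W^{k,\ell}=\{w_{ij}^{k\ell}\}\in\real^{n\times n}$. The entry $w_{ij}^{k\ell}$ vanishes unless agent $i$ hears from agent $j$ in that round.

\begin{assumption}\label{as:W}
For some $\sigma\in(0,1)$, every gossip matrix $W=W^{k,\ell}$ satisfies
\[
W\one=\one,\qquad \one^\tp W=\one^\tp,\qquad \|W-J\|_2\le\sigma.
\]
\end{assumption}

The matrices need not be symmetric or commute with one another.

\subsection{Centralized gradient descent}

Averaging~\eqref{eq:contraction} over the agents and using~\eqref{eq:stationary} and the triangle inequality gives $\|x-\alpha\nabla f(x)-x^\star\|\le\rho\,\|x-x^\star\|$. Gradient descent on $f$ therefore has error $\mathcal{O}(\rho^k)$ after $k$ iterations. This is the rate to be matched.

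\section{Main Results}\label{sec:main}

We first recall the method.

\medskip\noindent\textbf{Algorithm} \citep{VSL}\textbf{.} Set $\lambda:=\sqrt{1-\rho^2}$, and let $m$ be the least positive integer such that
\begin{equation}\label{eq:m}
\sigma^m\le\sigma_0:=\frac{\sqrt{1+\rho}-\sqrt{1-\rho}}{2}.
\end{equation}
Start from any $x_i^0,y_i^0\in\real^d$ with $\sum_i y_i^0=0$. At iteration $k=0,1,2,\dots$, the agents perform $m$ rounds of communication,
\begin{subequations}\label{eq:alg}
\begin{equation}
\mathbf{v}^k=W^{k,m}\cdots W^{k,1}\,\mathbf{x}^k,\label{eq:alg_v}
\end{equation}
after which each agent $i$ computes
\begin{align}
y_i^{k+1}&=y_i^k+x_i^k-v_i^k,\label{eq:alg_y}\\
x_i^{k+1}&=v_i^k-\alpha\nabla f_i(v_i^k)-\lambda\,y_i^{k+1}.\label{eq:alg_x}
\end{align}
\end{subequations}

The following is Theorem~1 of \citet{VSL}. Our proof, given in Appendix~\ref{sec:proof}, applies to every $m$ that satisfies~\eqref{eq:m}.

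\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{as:f} and~\ref{as:W}, the iterates of~\eqref{eq:alg} satisfy
\[
\|x_i^k-x^\star\|=\mathcal{O}(\rho^k)\qquad\text{for every } i\in\{1,\dots,n\}.
\]
\end{theorem}

We prove the theorem by showing that
\begin{equation}\label{eq:E}
E^k:=\sum_{i=1}^n\Bigl(\|v_i^k-x^\star\|^2+\frac{\lambda}{1+\lambda}\,\bigl\|y_i^{k+1}+\tfrac{\alpha}{\lambda}\nabla f_i(x^\star)\bigr\|^2\Bigr)
\end{equation}
satisfies $E^k\le\rho^2E^{k-1}$. The threshold in~\eqref{eq:m} enters at one point. Young's inequality leaves the squared disagreement after communication with weight $2$, and completing the square calls for the squared disagreement before communication with weight $1-\lambda$. We therefore need $2\sigma^{2m}\le1-\lambda$, which is~\eqref{eq:m} squared.

The Lyapunov function $V^k$ of the original proof turns up along the way: it equals the expression in line~\eqref{eq:c4}, so that $E^k\le V^k\le\rho^2E^{k-1}$. Up to a constant factor, the slack in Young's inequality is the last squared term of the original identity. Neither $V^k$ nor that term has to be known in advance.

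\section{Example: Too Few Communication Rounds}\label{sec:example}

Condition~\eqref{eq:m} is the definition of $m$ that \citet{VSL} give in words and use in their proof, in their inequality~(A.4). Their displayed formula for $m$ also minimizes $\lceil\log_s((\sqrt{1+r}-\sqrt{1-r})/2)\rceil$ over $r\ge\rho$ and $s\ge\sigma$. Taken literally, this can produce an $m$ that violates~\eqref{eq:m}, and the conclusion of the theorem can then fail.

To see this, take $n=2$, $d=1$, $f_1(x)=f_2(x)=x^2/2$, $\alpha=1$, and $\rho=\sigma=1/2$. Let every gossip matrix be $\frac14\left[\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right]$. Both assumptions hold, and~\eqref{eq:m} gives $m=2$, whereas $r=\sqrt3/2$ and $s=1/2$ give $m=1$. Run the algorithm with $m=1$ from $\mathbf{x}^0=(1,-1)^\tp$ and $\mathbf{y}^0=0$. Then $\mathbf{v}^k=\mathbf{x}^k/2$ and $\mathbf{x}^{k+1}=-\lambda\mathbf{y}^{k+1}$, so
\[
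\mathbf{x}^{k+1}=-\tfrac{\lambda}{2}\bigl(1-\tfrac{\lambda}{2}\bigr)^{k}\,\mathbf{x}^0,\qquad\text{where}\quad 1-\tfrac\lambda2=1-\tfrac{\sqrt3}{4}>\rho.
\]
The original theorem must therefore be read with~\eqref{eq:m}, as we have stated it.

\section{Conclusion}\label{sec:conclusion}

Observed just after communication, the error of the algorithm of Van Scoy and Lessard shrinks by the factor $\rho$ per iteration in a weighted Euclidean norm. This gives their theorem in full through one short chain of elementary estimates.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Define the errors
\[
\bar x_i^k:=x_i^k-x^\star,\qquad \bar v_i^k:=v_i^k-x^\star,\qquad \bar y_i^k:=y_i^k+\tfrac{\alpha}{\lambda}\nabla f_i(x^\star),
\]
so that~\eqref{eq:E} reads $E^k=\|\vb^k\|^2+\frac{\lambda}{1+\lambda}\|\yb^{k+1}\|^2$.

\medskip\noindent\textbf{Gradient step.} By~\eqref{eq:alg_x}, $\bar x_i^{k+1}+\lambda\bar y_i^{k+1}=\bar v_i^k-\alpha(\nabla f_i(v_i^k)-\nabla f_i(x^\star))$. Applying~\eqref{eq:contraction} to each agent gives
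\begin{equation}\label{eq:grad}
\|\xb^{k+1}+\lambda\yb^{k+1}\|\le\rho\,\|\vb^k\|.
\end{equation}

\medskip\noindent\textbf{Communication step.} Split $\xb^k$ into its average $\ba^k:=J\xb^k$ and its disagreement $\bp^k:=\xb^k-\ba^k$. A gossip matrix $W$ fixes every matrix with equal rows. If $J\bp=0$, then $JW\bp=0$ and $\|W\bp\|=\|(W-J)\bp\|\le\sigma\|\bp\|$. Since $2\sigma^{2m}\le2\sigma_0^2=1-\lambda$, the $m$ rounds in~\eqref{eq:alg_v} yield
\begin{equation}\label{eq:comm}
\vb^k=\ba^k+\bq^k\qquad\text{with}\qquad J\bq^k=0,\qquad 2\|\bq^k\|^2\le(1-\lambda)\|\bp^k\|^2.
\end{equation}
Update~\eqref{eq:alg_y} becomes $\yb^{k+1}=\yb^k+\bp^k-\bq^k$. The initialization and~\eqref{eq:stationary} give $J\yb^0=0$, so $J\yb^k=0$ for all $k$. Hence $\bp^k$, $\bq^k$, and $\yb^k$ are all orthogonal to $\ba^k$.

\medskip\noindent\textbf{Contraction.} Let $k\ge1$, and omit the superscript $k$ from $\ba,\bp,\bq,\xb,\yb$. Then
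\begin{subequations}
\begin{align}
E^k&=\|\ba\|^2+\|\bq\|^2+\tfrac{\lambda}{1+\lambda}\|(\bp+\yb)-\bq\|^2 &&\text{(orthogonality)}\label{eq:c1}\\
&\le\|\ba\|^2+2\|\bq\|^2+\lambda\|\bp+\yb\|^2 &&\text{(Young's inequality)}\label{eq:c2}\\
&\le\|\ba\|^2+(1-\lambda)\|\bp\|^2+\lambda\|\bp+\yb\|^2 &&\text{by~\eqref{eq:comm}}\label{eq:c3}\\
&=\|\xb+\lambda\yb\|^2+\lambda(1-\lambda)\|\yb\|^2 &&\text{(completing the square)}\label{eq:c4}\\
&\le\rho^2\|\vb^{k-1}\|^2+\rho^2\tfrac{\lambda}{1+\lambda}\|\yb\|^2=\rho^2E^{k-1} &&\text{by~\eqref{eq:grad} and $\rho^2=1-\lambda^2$.}\label{eq:c5}
\end{align}
\end{subequations}
Young's inequality is used in the form $\|\mathbf{b}-\mathbf{c}\|^2\le(1+\lambda)\|\mathbf{b}\|^2+(1+\frac1\lambda)\|\mathbf{c}\|^2$. Lines~\eqref{eq:c3} and~\eqref{eq:c4} agree because both equal $\|\xb\|^2+2\lambda\langle\xb,\yb\rangle+\lambda\|\yb\|^2$.

\medskip\noindent\textbf{Bound.} By induction $E^k\le\rho^{2k}E^0$, so $\|\vb^k\|$ and $\|\yb^{k+1}\|$ are $\mathcal{O}(\rho^k)$. By~\eqref{eq:grad} and the triangle inequality,
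\[
\|x_i^{k+1}-x^\star\|\le\|\xb^{k+1}\|\le\rho\,\|\vb^k\|+\lambda\,\|\yb^{k+1}\|=\mathcal{O}(\rho^k),
\]
which proves the theorem. Lines~\eqref{eq:c1}--\eqref{eq:c4} also hold at $k=0$, where they bound $E^0$ in terms of the initial errors. The implied constant can therefore be chosen independently of the gossip matrices. \qed

\end{document}
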